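# An elementary proof of the limit theorems for weighted quantile treatment effects under double sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outcomes are missing not at random, recovering them on a sub-sample permits inverse-probability weighted estimation of quantile treatment effects. Sun et al. (2025) showed that the resulting estimator, with estimated weights, is asymptotically linear at each quantile and converges to a Gaussian process over compact sets of quantiles. This paper gives short proofs of both results. The estimating equation splits into two monotone scalar equations, and a single Taylor expansion accounts for the estimated weights at all thresholds. At a fixed quantile, the remaining errors are controlled by Chebyshev's inequality. The process result needs one further estimate, which we derive from Lévy's inequality by sorting the outcomes. The quantile analysis uses no Donsker theorem, entropy bound, chaining, argmin theorem or functional delta method, and it yields consistency along the way.

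**Key words:** Bahadur representation; Causal inference; Missing not at random; Monotone estimating equation; Quantile process.

## 1. Introduction

Quantile treatment effects describe how an intervention changes different parts of an outcome distribution. In observational studies they are commonly estimated by inverse-probability weighting (IPW; Firpo, 2007), and weighted quantile treatment effects (WQTEs; Sun, Moodie and Nešlehová, 2021) extend them to other target populations. If outcomes are missing not at random, identification can be restored by following up some of the non-respondents (Frangakis and Rubin, 2001). Sun et al. (2025) combined these ideas. Their main results are an asymptotically linear representation of the IPW estimator at a fixed quantile (their Theorem 1) and a Gaussian limit for the quantile process (their Theorem 2).

The difficulty in such results is that the estimating function is discontinuous in the quantile and also involves estimated weights. The literature handles this in three main ways. Sun et al. (2025, Section 3.4) stack all the estimating functions, show that they form a Donsker class and invoke a general Z-estimator theorem. Firpo (2007) and Zhang and Zheng (2020) approximate the check loss by a quadratic and use convexity (Hjort and Pollard, 1993; Kato, 2009), the latter with empirical-process inequalities for uniformity. Donald and Hsu (2014) prove a functional limit theorem for weighted distribution functions and pass it through the inverse map; Galvao, Hounyo and Lu (2026) likewise invert distribution functions estimated by matching.

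This paper proves both theorems of Sun et al. (2025) directly. We linearize the weights alone, with an error that is small in empirical $L^1$ norm. That error stays small after multiplication by any indicator, so no empirical process indexed by the nuisance parameter has to be studied. Monotonicity then lets us evaluate the estimating function at deterministic points only. Three explicit remainders are left, and they are the same for both theorems.

The individual devices are classical. Trapping a quantile by monotonicity is the idea of Ghosh (1971). Our finite-grid version is a monotone counterpart of the convexity arguments cited above, and Li, Lei and Wu (2026) use a similar grid for weighted quantiles of dependent data. Symmetrization followed by Lévy's inequality is a textbook technique (Pollard, 1984; van der Vaart and Wellner, 1996). Our contribution is to show that these devices suffice for the doubly weighted problem with estimated weights. Complete proofs are in the Supplementary Materials below.

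## 2. Weighted quantile treatment effects

### 2.1 Notation

Write $Z\in\{0,1\}$ for the treatment, $X$ for the covariates and $Y(0),Y(1)$ for the potential outcomes. The outcome $Y$ has conditional distribution function $F_{Y\mid Z,X}$ and density $f_{Y\mid Z,X}$. The propensity score is $e(x)=\mathrm{pr}(Z=1\mid X=x)$.

For $n$ independent and identically distributed units, $\mathbb P_n$ is the sample mean, $P$ is the expectation and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The space $\ell^\infty(\mathcal T)$ of bounded functions on $\mathcal T$ carries the supremum norm $\|\cdot\|_{\mathcal T}$. Probabilities are outer probabilities where necessary.

### 2.2 The estimand

Fix a positive bounded function $g$, and put

$$
\mu=E\{g(X)\},\qquad F_z(y)=\mu^{-1}E\big[g(X)1\{Y(z)\le y\}\big].
$$

Let $q_z(\tau)=\inf\{y:F_z(y)\ge\tau\}$. The WQTE at level $\tau\in(0,1)$ is $\beta^{g*}(\tau)=q_1(\tau)-q_0(\tau)$.

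We maintain the usual causal conditions: $Y=Y(Z)$ with no interference, $\{Y(0),Y(1)\}\perp Z\mid X$, and $c_e<e(X)<1-c_e$ for some $c_e>0$. Each $F_z$ is then continuous, so $F_z\{q_z(\tau)\}=\tau$.

## 3. The framework and its limit theory

### 3.1 Double-sampling

Let $R=1$ if $Y$ is recorded initially, and let $S=1$ if it is initially missing and recovered at follow-up; otherwise these indicators are zero. Each unit contributes $\{R,S,(R+S)Y,Z,X\}$. The follow-up probability is $\eta(z,x)=\mathrm{pr}(S=1\mid Z=z,X=x,R=0)$. The dependence of $R$ on $Y$ is unrestricted.

### 3.2 Assumptions

We keep the numbering of Sun et al. (2025).

**Assumption 1.** $S\perp Y\mid Z,X,R=0$.

**Assumption 2.** $c_\eta<\eta(Z,X)<1-c_\eta$ for some $c_\eta>0$.

**Assumption 3.** For each $\tau$ and $z$, almost surely $F_{Y\mid Z=z,X}$ has derivative $f_{Y\mid Z=z,X}\{q_z(\tau)\}$ at $q_z(\tau)$.

**Assumption 4.** The density $f_{Y\mid Z,X}(y)$ is continuous in $y$ and uniformly bounded.

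**Assumption 5.** The models $\eta(Z,X;\kappa)$ and $e(X;\gamma)$ are correct at $\kappa^*$ and $\gamma^*$. Near these values they are continuously differentiable in the parameters, with uniformly bounded derivatives.

Define $D_z(\tau)=E[g(X)f_{Y\mid Z=z,X}\{q_z(\tau)\}]$. Sun et al. use Assumption 3 to differentiate the expected estimating function, that is, to write

$$
\mu F_z'\{q_z(\tau)\}=D_z(\tau). \tag{1}
$$

We likewise read Assumption 3 as including (1). This is automatic when the conditional densities have an integrable bound near $q_z(\tau)$, and in particular under Assumption 4. Section S.4 shows that Theorem 1 would be false without this reading.

### 3.3 The inverse-probability weighted estimator

Let $\alpha=(\kappa,\gamma)$ and $v_z=(1,z)^\top$. The weight in arm $z$ is

$$
w_z(\alpha)=\Big\{R+\frac{S}{\eta(Z,X;\kappa)}\Big\}\frac{g(X)1\{Z=z\}}{e(X;\gamma)^z\{1-e(X;\gamma)\}^{1-z}},
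$$

and the estimating function of Sun et al. is

$$
\phi_\beta=\sum_{z=0}^1v_z\,w_z(\alpha)\big[1\{Y<\beta_0+\beta z\}-\tau\big].
$$

The nuisance estimator $\widehat\alpha$ is a consistent solution of $\mathbb P_n\phi(\widehat\alpha)=o_p(n^{-1/2})$, where $\phi=(\phi_\kappa,\phi_\gamma)$ has mean zero and finite variance at $\alpha^*$. The derivative $V=\mathrm{diag}(V_{\kappa,1},V_{\gamma,2})$ of $P\phi$ at $\alpha^*$ is nonsingular. Sun et al. leave $\phi$ generic, with likelihood scores as their example. The only regularity we require of these fits is the usual expansion

$$
\sqrt n(\widehat\alpha-\alpha^*)=\mathbb G_n\ell+o_p(1),\qquad \ell=-V^{-1}\phi(\alpha^*). \tag{2}
$$

This concerns two binary regressions and does not involve $Y$. Section S.1 verifies it for smooth estimating functions, including logistic scores, and for maximum likelihood under Assumption 5. It is also implied by the hypotheses of the Z-estimator theorem that Sun et al. invoke, so every fit covered by their argument is covered here.

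The estimator $\{\widehat\beta_0^g(\tau),\widehat\beta^g(\tau)\}$ is any solution of $\mathbb P_n\phi_\beta=o_p(n^{-1/2})$ at $\alpha=\widehat\alpha$. Put $\widehat q_z=\widehat\beta_0^g+z\widehat\beta^g$. Since $v_0$ and $v_1$ are linearly independent, the definition is equivalent to

$$
\mathbb P_n\big(w_z(\widehat\alpha)[1\{Y<\widehat q_z(\tau)\}-\tau]\big)=o_p(n^{-1/2}),\qquad z=0,1. \tag{3}
$$

When $\tau$ ranges over a set, (3) is understood uniformly over it. Weighted sample quantiles qualify, because their residual is at most $n^{-1}$ times the largest weight. We do not assume that $\widehat q_z$ is consistent.

### 3.4 Asymptotic theory at a fixed quantile

Let $V_{\kappa,3}$ and $V_{\gamma,3}$ be the derivatives of $P\phi_\beta$ in $\kappa$ and $\gamma$. With all parameters at their true values, set

$$
\Sigma(\tau)=\begin{pmatrix}D_0(\tau)+D_1(\tau)&D_1(\tau)\\ D_1(\tau)&D_1(\tau)\end{pmatrix},\qquad
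\psi_\tau=V_{\kappa,3}V_{\kappa,1}^{-1}\phi_\kappa+V_{\gamma,3}V_{\gamma,2}^{-1}\phi_\gamma-\phi_\beta,
$$

and let $\boldsymbol e_2=(0,1)^\top$.

**Theorem 1** (Sun et al., 2025). *Let Assumptions 1–3 and 5 hold, and fix $\tau\in(0,1)$ with $D_0(\tau),D_1(\tau)\in(0,\infty)$. Then $\widehat\beta^g(\tau)$ is consistent and*

$$
\sqrt n\{\widehat\beta^g(\tau)-\beta^{g*}(\tau)\}=\boldsymbol e_2^\top\Sigma^{-1}(\tau)\mathbb G_n\psi_\tau+o_p(1). \tag{4}
$$

The proof is in Section S.2. It evaluates the left side of (3) at $q_z(\tau)+t/\sqrt n$ for fixed $t$ and shows, by computing means and variances, that it is asymptotically linear in $t$. Monotonicity forces the estimator to lie near the zero of that line. The central limit theorem then gives the following.

**Corollary 1.** *Under the conditions of Theorem 1, the left side of (4) converges in distribution to $N\{0,\boldsymbol e_2^\top\Sigma^{-1}(\tau)\,\mathrm{cov}(\psi_\tau)\,\Sigma^{-1}(\tau)\boldsymbol e_2\}$.*

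### 3.5 Asymptotic theory for the quantile process

Let $\mathcal T\subset(0,1)$ be compact. The covariance below involves $\Sigma^{-1}(\tau)$, so the statement presupposes $D_0(\tau),D_1(\tau)>0$ for each $\tau\in\mathcal T$.

**Theorem 2** (Sun et al., 2025). *Let Assumptions 1–5 hold. Then $\|\widehat\beta^g-\beta^{g*}\|_{\mathcal T}=o_p(1)$, and (4) holds uniformly on $\mathcal T$. Moreover, $\sqrt n(\widehat\beta^g-\beta^{g*})$ converges weakly in $\ell^\infty(\mathcal T)$ to a tight, measurable, centred Gaussian process with covariance*

$$
\boldsymbol e_2^\top\Sigma^{-1}(\tau_1)\,\mathrm{cov}(\psi_{\tau_1},\psi_{\tau_2})\,\Sigma^{-1}(\tau_2)\boldsymbol e_2 .
$$

The proof, in Section S.3, cuts the outcome axis into cells of equal weighted mass. One fourth-moment bound, summed over the cells, gives both tightness and uniform control of the remainders.

### 3.6 A caution about the bootstrap

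Sun et al. (2025, Theorem 3) state separately that a gradient bootstrap reproduces this Gaussian limit. We do not reprove that statement, because it does not hold under Assumptions 1–5 alone. The procedure perturbs (3) with indicators drawn independently of the weights, whereas informative missingness makes the true indicators and the weights dependent. In an example in Section S.4, the limiting bootstrap variance is $5/7$ of the correct one. Theorems 1 and 2 are unaffected.

## 4. Discussion

The simplification comes from treating the smooth and the monotone parameters separately. Compared with the stacked argument, there is no joint function class to control, no block Jacobian to invert and no preliminary consistency proof for the quantiles. Compared with the convexity argument, there is no check loss to expand, and approximate roots are handled directly. Compared with the inverse-map argument, Theorem 1 needs no process limit, and Theorem 2 needs no differentiability theory for the inverse map.

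The proofs use only the smoothness of the weights and properties (S.1) and (S.2) below. They therefore apply to any finite number of arms, and to an estimated target weight such as $g=e(X;\widehat\gamma)$. They rely on a finite-dimensional nuisance parameter, and we make no claim about nonparametric weights.

## Supplementary Materials

### S.1 The weights and the nuisance fits

Write $w_z=w_z(\alpha^*)$, and let $\dot w_z$ be the gradient at $\alpha^*$. Assumption 1 gives $E\{R+S/\eta(Z,X)\mid Y,Z,X,R\}=1$. By the causal conditions,

$$
Pw_z=\mu,\qquad P[w_z1\{Y<y\}]=E\{g(X)F_{Y\mid Z=z,X}(y)\}=\mu F_z(y). \tag{S.1}
$$

By positivity and Assumptions 2 and 5, the modelled $\eta$, $e$ and $1-e$ are bounded away from zero on some ball $B$ about $\alpha^*$. Their logarithmic derivatives are therefore bounded, and for some constant $C$,

$$
0\le w_z(\alpha)\le C,\qquad \|\dot w_z(\alpha)\|\le Cw_z(\alpha)\qquad(\alpha\in B). \tag{S.2}
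$$

We work on the event $\widehat\alpha\in B$, whose probability tends to one.

**Lemma 1.** *Let $a(\alpha)$ be a function of one observation that is Lipschitz on $B$, with an integrable Lipschitz constant, and has Jacobian $a'$ at $\alpha^*$. If $u_n=o_p(1)$, then*

$$
\mathbb P_n\|a(\alpha^*+u_n)-a(\alpha^*)-a'u_n\|=o_p(\|u_n\|).
$$

*Proof.* Let $\rho_\delta=\sup_{0<\|u\|\le\delta}\|a(\alpha^*+u)-a(\alpha^*)-a'u\|/\|u\|$. By dominated convergence, $P\rho_\delta\to0$ as $\delta\to0$. When $\|u_n\|\le\delta$, the left side is at most $\|u_n\|\,\mathbb P_n\rho_\delta$. Apply Markov's inequality, and let $n\to\infty$ and then $\delta\to0$. ∎

**Verification of (2).** Suppose $\phi$ satisfies the conditions of Lemma 1. With $u_n=\widehat\alpha-\alpha^*$, the lemma and the law of large numbers give

$$
o_p(n^{-1/2})=\mathbb P_n\phi(\alpha^*)+Vu_n+o_p(\|u_n\|).
$$

Since $V$ is nonsingular, $u_n=O_p(n^{-1/2})$, and (2) follows. Logistic scores qualify, because positivity and Assumptions 2 and 5 force the regressors to be bounded.

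For other likelihoods, (2) is the standard maximum likelihood expansion (van der Vaart, 2000, Theorem 5.39). That theorem applies to a consistent maximizer at an interior point if the model is differentiable in quadratic mean, the log density is locally Lipschitz with a square-integrable constant, and the information is nonsingular. Here the Bernoulli probabilities are bounded away from zero and have bounded continuous derivatives. This gives the first two conditions, and bounded convergence identifies the information with $-V$.

### S.2 Proof of Theorem 1

We state Ghosh's argument in a form that serves both theorems.

**Lemma 2.** *Let $L_n(t,\tau)$ be random and nondecreasing in $t\in\mathbb R$, for $\tau$ in an arbitrary set $\mathcal T$. Let $D$ be deterministic with $c=\inf_{\mathcal T}D>0$, and let $\|T_n\|_{\mathcal T}=O_p(1)$. Suppose that, for each fixed $t$,*

$$
\|L_n(t,\cdot)-(t-T_n)D\|_{\mathcal T}=o_p(1).
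$$

*If $\sup_\tau|L_n\{\widehat t(\tau),\tau\}|=o_p(1)$, then $\|\widehat t-T_n\|_{\mathcal T}=o_p(1)$.*

*Proof.* Fix $\epsilon,K>0$, and consider the finite grid $\epsilon\mathbb Z\cap[-K-2\epsilon,K+2\epsilon]$. With probability tending to one, the approximation errors at all grid points and the residual at $\widehat t$ are below $c\epsilon/2$, uniformly in $\tau$. Suppose also that $\|T_n\|_{\mathcal T}\le K$. For each $\tau$, choose grid points $t_\pm$ with $\epsilon\le\pm\{t_\pm-T_n(\tau)\}\le2\epsilon$. Then

$$
L_n(t_-,\tau)<-c\epsilon/2<L_n\{\widehat t(\tau),\tau\}<c\epsilon/2<L_n(t_+,\tau),
$$

so $t_-<\widehat t(\tau)<t_+$. Hence

$$
\limsup_n\mathrm{pr}(\|\widehat t-T_n\|_{\mathcal T}>2\epsilon)\le\limsup_n\mathrm{pr}(\|T_n\|_{\mathcal T}>K).
$$

Let $K\to\infty$. ∎

**Step 1: reduction to one arm.** Define

$$
h_{z,\tau}=1\{Y<q_z(\tau)\}-\tau,\qquad b_{z,\tau}=P(\dot w_zh_{z,\tau}),\qquad \chi_{z,\tau}=-w_zh_{z,\tau}-b_{z,\tau}^\top\ell .
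$$

By (S.2) and bounded convergence, $(V_{\kappa,3},V_{\gamma,3})=\sum_zv_zb_{z,\tau}^\top$, so $\psi_\tau=\sum_zv_z\chi_{z,\tau}$. Since $\boldsymbol e_2^\top\Sigma^{-1}=(-1/D_0,\;1/D_0+1/D_1)$,

$$
\boldsymbol e_2^\top\Sigma^{-1}(\tau)\psi_\tau=\chi_{1,\tau}/D_1(\tau)-\chi_{0,\tau}/D_0(\tau). \tag{S.3}
$$

It therefore suffices to prove

$$
\sqrt n\{\widehat q_z(\tau)-q_z(\tau)\}=\mathbb G_n\chi_{z,\tau}/D_z(\tau)+o_p(1). \tag{S.4}
$$

Fix $z$ and drop it from the notation.

**Step 2: expansion of the weights.** For fixed $t$, put

$$
I=1\{Y<q(\tau)+t/\sqrt n\}-1\{Y<q(\tau)\},\qquad L_n(t,\tau)=\sqrt n\,\mathbb P_n\{w(\widehat\alpha)(h_\tau+I)\}.
$$

The function $L_n$ is nondecreasing in $t$. By (3), it is $o_p(1)$ at $\widehat t=\sqrt n(\widehat q-q)$. Because $|h_\tau+I|\le1$ and $\dot w$ is bounded, Lemma 1 and (2) give

$$
L_n(t,\tau)=\sqrt n\,\mathbb P_n\{w(h_\tau+I)\}+\mathbb P_n\{\dot w(h_\tau+I)\}^\top\mathbb G_n\ell+o_p(1),
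$$

uniformly in $\tau$. Since $P(wh_\tau)=0$ by (S.1), this rearranges to

$$
L_n(t,\tau)=tD(\tau)-\mathbb G_n\chi_\tau+r_1+r_2+r_3^\top\mathbb G_n\ell+o_p(1), \tag{S.5}
$$

where

$$
\begin{aligned}
r_1&=\sqrt n\,\mu\big[F\{q(\tau)+t/\sqrt n\}-F\{q(\tau)\}\big]-tD(\tau),\\
r_2&=\mathbb G_n(wI),\\
r_3&=P(\dot wI)+n^{-1/2}\mathbb G_n\{\dot w(h_\tau+I)\}.
\end{aligned}
$$

**Step 3: the remainders.** Fix $\tau$. By (1), $r_1\to0$. Continuity of $F$ gives $P(w|I|)\to0$, so $Er_2^2\le CP(w|I|)\to0$. The mean of $r_3$ has norm at most $CP(w|I|)\to0$, and its coordinates have variance $O(1/n)$.

By Chebyshev's inequality, $r_2$ and $r_3$ are $o_p(1)$, while $\mathbb G_n\ell$ and $\mathbb G_n\chi_\tau$ are $O_p(1)$. Lemma 2, with $\mathcal T=\{\tau\}$ and $T_n=\mathbb G_n\chi_\tau/D(\tau)$, gives (S.4). This proves (4), and hence consistency. ∎

### S.3 Proof of Theorem 2

**Lemma 3.** *For any bounded real function $\xi$ of one observation,*

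$$
E\sup_{y\le\infty}\big|\mathbb G_n(\xi1\{Y<y\})\big|^4\le96\big\{(P\xi^2)^2+n^{-1}P\xi^4\big\}.
$$

*Proof.* Let $A_i(y)=\xi_i1\{Y_i<y\}$. Take independent copies $A_i'$ and independent fair signs $\varepsilon_i$. Jensen's inequality and the symmetry of $A_i-A_i'$ give

$$
E\sup_y\Big|\sum_i(A_i-EA_i)\Big|^4\le E\sup_y\Big|\sum_i\varepsilon_i(A_i-A_i')\Big|^4\le16\,E\sup_y\Big|\sum_i\varepsilon_iA_i\Big|^4 .
$$

Condition on the data and sort the $Y_i$. Each $\sum_i\varepsilon_iA_i(y)$ is then a partial sum $s_k$ of the independent symmetric variables $\varepsilon_i\xi_i$. For such sums, Lévy's inequality states that $\mathrm{pr}(\max_k|s_k|>x)\le2\,\mathrm{pr}(|s_n|>x)$ (van der Vaart and Wellner, 1996, Proposition A.1.2). Thus, conditionally,

$$
E\max_ks_k^4\le2Es_n^4\le6\Big(\sum_i\xi_i^2\Big)^2 .
$$

Divide by $n^2$ and use $E(\mathbb P_n\xi^2)^2\le(P\xi^2)^2+n^{-1}P\xi^4$. ∎

**Step 1: one partition.** Fix an arm and an integer $m\ge3$. Cut the line at $q(1/m),\ldots,q\{(m-1)/m\}$ into intervals $J_1,\ldots,J_m$, assigning each cut point to the cell on its right. Put

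$$
\xi_j=w1\{Y\in J_j\},\qquad \omega_{n,m}=\max_j\sup_y|\mathbb G_n(\xi_j1\{Y<y\})| .
$$

We have $0\le\xi_j\le C$, and $P\xi_j=\mu/m$ by (S.1). Summing Lemma 3 over the cells gives

$$
E\omega_{n,m}^4\le96\big(C^2\mu^2/m+C^3\mu/n\big). \tag{S.6}
$$

If $[y,y')$ lies within one cell, then $|\mathbb G_n(w1\{y\le Y<y'\})|\le2\omega_{n,m}$.

**Step 2: the linear term.** We use the basic characterization of weak convergence (van der Vaart, 2000, Theorem 18.14). Processes with bounded paths converge weakly in the supremum norm to a tight measurable limit if and only if the following hold:

1. Their finite-dimensional distributions converge.
2. For all $\epsilon,\delta>0$, the index set has a finite partition such that the probability of an oscillation of at least $\epsilon$ within some part has upper limit at most $\delta$.

Consider $\mathbb G_n\chi_{z,\tau}$ on $\{0,1\}\times\mathcal T$. The first condition is the multivariate central limit theorem. For the second, fix an arm and take $\tau,\tau'\in\mathcal T\cap[(j-1)/m,j/m)$. Then $q(\tau),q(\tau')\in J_j$, and

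$$
\|b_\tau-b_{\tau'}\|\le CP(w|h_\tau-h_{\tau'}|)\le2C\mu/m .
$$

Consequently,

$$
|\mathbb G_n(\chi_\tau-\chi_{\tau'})|\le2\omega_{n,m}+m^{-1}\big(|\mathbb G_nw|+2C\mu\|\mathbb G_n\ell\|\big).
$$

By (S.6) and Markov's inequality, the second condition holds for large $m$. So $\mathbb G_n\chi_{z,\tau}$ converges, jointly over both arms, to a tight centred Gaussian process. In particular, its supremum norm is $O_p(1)$.

**Step 3: the remainders, uniformly.** Fix an arm and $t$. By Fubini's theorem, $d(y)=E\{g(X)f_{Y\mid Z=z,X}(y)\}$ is a density of $\mu F$. By Assumption 4 and bounded convergence, $d$ is bounded and is continuous at each $q(\tau)$, $\tau\in\mathcal T$, where it equals $D(\tau)>0$. Thus $F$ is strictly increasing near these points, and $q$ is continuous on $\mathcal T$. Compactness of $q(\mathcal T)$ now gives $\inf_{\mathcal T}D>0$ and

$$
\|r_1\|_{\mathcal T}\le|t|\sup_{y\in q(\mathcal T),\;|u|\le|t|/\sqrt n}|d(y+u)-d(y)|\to0 .
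$$

For fixed $m$ and large $n$, an interval of length $|t|/\sqrt n$ meets at most two cells, so $\|r_2\|_{\mathcal T}\le4\omega_{n,m}$. Letting $n\to\infty$ and then $m\to\infty$ in (S.6) shows that $\|r_2\|_{\mathcal T}=o_p(1)$.

The first term of $r_3$ has norm at most $C|t|n^{-1/2}\sup d$. Its second term is uniformly $O_p(n^{-1/2})$, by Lemma 3 applied to the coordinates of $\dot w$.

By (S.5) and Lemma 2, (S.4) holds uniformly on $\mathcal T$. This gives the uniform version of (4), and uniform consistency follows. Finally, $(x_0,x_1)\mapsto x_1/D_1-x_0/D_0$ is linear and continuous in the supremum norm. Step 2, (S.3), the continuous mapping theorem and Slutsky's lemma give the stated Gaussian limit. ∎

The proof uses continuity of the conditional density only at each $q_z(\tau)$, almost surely. It therefore also allows a jump at an endpoint of the conditional support, as with Pareto errors, since Assumption 3 excludes a jump at $q_z(\tau)$.

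### S.4 Two examples

Neither example is needed for the proofs above. In both, $g=1$, $Y(0)=Y(1)=Y$, $Z$ is a fair coin independent of $(Y,X,R)$, and $\eta=1/2$. The parameters $\kappa=\eta$ and $\gamma=e$ are estimated by sample proportions. Let $\varphi$ be the standard normal density.

**Identity (1) cannot be dropped.** Let $X\sim U(-1,1)$, let $A$ be independent with a smooth density supported in $[1,2]$, and let $R$ be an independent fair coin. According to another fair coin, let $Y$ be either $XA$ or an independent standard normal variable.

For $x\ne0$, the conditional density of $Y$ is smooth and equals $\varphi(0)/2$ at the median $0$. Hence $D_z(1/2)=\varphi(0)/2$, whereas $F_z'(0)=\varphi(0)/2+E(1/A)/4$. Section S.2 proves (4) with $F_z'(0)$ in place of $D_z(1/2)$. Here $b_{z,1/2}=0$ and the limit is nondegenerate, so (4) with $D_z(1/2)$ fails.

**The gradient bootstrap can have the wrong variance.** The procedure of Sun et al. (2025, Section 3.6) refits the nuisance parameter on a resample, giving $\widetilde\alpha$, and draws independent uniform variables $U_i$. With the usual check loss, its first-order condition in arm $z$ is

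$$
\mathbb P_n\big(w_z(\widetilde\alpha)[1\{Y<\widetilde q_z\}-\tau+\zeta]\big)=O_p(1/n),\qquad\zeta=1\{U\le\tau\}-\tau .
$$

Take no covariates, $Y\sim N(0,1)$ and $\tau=1/4$. Let $q$ be the lower quartile, $R=1\{Y\ge q\}$, $h=1\{Y<q\}-\tau$ and $D=\varphi(q)$. Assumptions 1–5 hold. We have $b_{0,\tau}=b_{1,\tau}$, because the $\kappa$-coordinates agree by symmetry and the $\gamma$-coordinates are $\pm2P(w_zh)=0$.

Since $\zeta$ is bounded, centred and independent of the data, and $\widetilde\alpha-\alpha^*=O_p(n^{-1/2})$, Steps 2 and 3 of Section S.2 apply with $h+\zeta$ in place of $h$. They give

$$
\sqrt n\,D(\widetilde q_z-q)=-\mathbb G_n\{w_z(h+\zeta)\}-b_{z,\tau}^\top\sqrt n(\widetilde\alpha-\alpha^*)+o_p(1).
$$

The nuisance terms cancel between arms. With $\widetilde\beta=\widetilde q_1-\widetilde q_0$, it follows that

$$
\begin{aligned}
\sqrt n\,D(\widehat\beta^g-\beta^{g*})&=-\mathbb G_n\{(w_1-w_0)h\}+o_p(1),\\
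\sqrt n\,D(\widetilde\beta-\widehat\beta^g)&=-\mathbb G_n\{(w_1-w_0)\zeta\}+o_p(1).
\end{aligned}
$$

Now $E\{(w_1-w_0)^2\mid Y\}$ equals $8$ for $Y<q$ and $4$ otherwise. The two limiting variances are therefore

$$
8\cdot\tfrac14\cdot\tfrac9{16}+4\cdot\tfrac34\cdot\tfrac1{16}=\tfrac{21}{16}
\qquad\text{and}\qquad
\big(8\cdot\tfrac14+4\cdot\tfrac34\big)\tfrac3{16}=\tfrac{15}{16}.
$$

## References

Donald, S. G. and Hsu, Y.-C. (2014). Estimation and inference for distribution functions and quantile functions in treatment effect models. *Journal of Econometrics* **178**, 383–397.

Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. *Econometrica* **75**, 259–276.

Frangakis, C. E. and Rubin, D. B. (2001). Addressing an idiosyncrasy in estimating survival curves using double sampling in the presence of self-selected right censoring. *Biometrics* **57**, 333–342.

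Galvao, A. F., Hounyo, U. and Lu, L. (2026). Quantile treatment effects by propensity score matching. arXiv:2612.14032.

Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Annals of Mathematical Statistics* **42**, 1957–1961.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, University of Oslo and Yale University.

Kato, K. (2009). Asymptotics for argmin processes: convexity arguments. *Journal of Multivariate Analysis* **100**, 1816–1829.

Li, X., Lei, Q. and Wu, W. B. (2026). Directional bias in quantile SGD and score-inversion inference under dependence. arXiv:2611.28367.

Pollard, D. (1984). *Convergence of Stochastic Processes*. Springer.

Sun, S., Haneuse, S., Levis, A. W., Lee, C., Arterburn, D. E., Fischer, H., Shortreed, S. and Mukherjee, R. (2025). Estimating weighted quantile treatment effects with missing outcome data by double sampling. *Biometrics* **81**. arXiv:2310.09239.

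Sun, S., Moodie, E. E. M. and Nešlehová, J. G. (2021). Causal inference for quantile treatment effects. *Environmetrics* **32**. arXiv:2109.03757.

van der Vaart, A. W. (2000). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, Y. and Zheng, X. (2020). Quantile treatment effects and bootstrap inference under covariate-adaptive randomization. *Quantitative Economics* **11**, 957–982.
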